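# A Short Proof of Sign Identifiability and Confinement for Covariance Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *Learning a Forward Operator from Cross-Modal Second-Order Statistics* fits an operator $A=A_0+UV^T$ by imposing $K$ covariance equations on $B=\Pi A^\dagger\in\mathbb R^{P\times C}$. Its main result is that these equations determine $B$ up to $2^{\min(P,C)}$ well-separated sign choices, and that warm-started training keeps its initial choice. We give a short, self-contained proof. One extremal argument identifies the solutions for $P<C$, $P=C$ and $P>C$ together. One algebraic identity controls the pseudo-inverse, with no differentiation or integration. One completed square gives exactly the original loss threshold, with no Taylor remainder or trust region. The proof also weakens the curvature hypothesis, improves the warm-start constant from $8$ to $3$, and shows that the original vertex hypothesis can be relaxed to a necessary and sufficient condition.

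## 1 Introduction

A covariance does not change when the signal changes sign, so an operator learned from covariances is always ambiguous. Anonymous (n.d.), called *the source* below, determines this ambiguity for the equations

$$B\Sigma_kB^T=R_k,\qquad k=1,\dots,K, \tag{1}$$

where $\Sigma_k$ are channel covariances and $R_k$ are reference covariances. The source then shows that training does not move between solutions. Its main result combines its Propositions 3, 4 and 7 and its Corollary 10. From here on, the prefix S marks the source's numbering.

We prove that result in three steps.

**(I) The solutions.** In suitable coordinates, each row of a solution writes a prescribed point as an average of a fixed list of points. We discard the rows that already have the claimed form and take a vertex among the points that remain. A vertex is not a non-trivial average, so no row can remain.

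**(II) The warm start.** We compute $A^\dagger-A_0^\dagger$ exactly and take norms.

**(III) The flow.** Near a solution, the residual is a linear term plus a quadratic term. Completing a square bounds the loss from below on a sphere, and a path of smaller loss cannot cross it.

The whole proof is in §4 and uses no result of the source. The appendices contain complements.

## 2 Related work

Uniqueness of a square joint diagonaliser is classical in blind source separation (Belouchrani et al., 1997; Aissa El Bey et al., 2008; Afsari, 2008). In the orthogonal case it has a quick proof: a matrix that commutes with diagonal matrices having distinct joint eigenvalues is diagonal. That argument is unavailable when $P<C$, because two solutions are not known in advance to have the same row space. The source accordingly uses three arguments: joint eigenspaces for $P=C$, a reduction for $P>C$, and convexity for $P<C$.

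The last of these (Step 4 of its Appendix A.1) is the closest precursor of Lemma 1. We take from it the idea of reading a squared row as a probability vector that must concentrate at a vertex. Related ideas appear in the Schur–Horn theorem (Horn, 1954) and in work on extreme and conical points of joint numerical ranges (Juneja, 1976; Binding & Li, 1991; Li et al., 2020). Our change is to choose the vertex after removing the settled rows, as in deflation for symmetric eigenproblems. This lets one argument cover every regime. We have not seen the resulting criterion, Proposition 7, stated elsewhere.

Identity (6) below is the full-row-rank case of the decomposition of Wedin (1973), and we derive it directly. Xu (2018) gives finer perturbation bounds. Inequality (8) is Young's inequality, and Corollary 5 is Lyapunov's sublevel-set argument, which the source also uses. The constants $\delta_B$ and $\alpha^\star$, and the row-length estimate behind $\delta_B$, come from the source.

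## 3 Setup and notation

| Symbol | Meaning |
|---|---|
| $A_0\in\mathbb R^{C\times N}$, $\sigma_0$ | baseline of full row rank, $\sigma_0=\sigma_{\min}(A_0)$ |
| $U\in\mathbb R^{C\times r}$, $V\in\mathbb R^{N\times r}$ | factors of the correction |
| $\Pi\in\mathbb R^{P\times N}$, $B(A)$ | aggregator, $B(A)=\Pi A^\dagger$ |
| $\Sigma_k$, $R_k$ | the source's $\Sigma_y^{(k)}$, $\Sigma^{\mathrm{ref},(k)}$; the base pair has $k=1$ |
| $\lambda_i$, $q_i$ | eigenvalues of $R_1$ in decreasing order, and orthonormal eigenvectors |
| $m$ | $\min(P,C)$ |
| $w_k>0$, $S$ | weights, $S=\sum_kw_k\Vert\Sigma_k\Vert_{\rm op}^2$ |

For a $K$-tuple of matrices $a=(a_k)$, put $\|a\|_w^2=\sum_kw_k\|a_k\|_F^2$. The loss and the matching set are

$$\mathcal L_K(B)=\big\|(B\Sigma_kB^T-R_k)_k\big\|_w^2,\qquad \mathcal S_K=\arg\min\mathcal L_K .$$

Define

$$F=\big[\sqrt{\lambda_1}\,q_1\ \cdots\ \sqrt{\lambda_m}\,q_m\big],\qquad \Psi=F^\dagger,\qquad D_k=\Psi R_k\Psi^T,\qquad \delta_B=2\sqrt{\lambda_m/\|\Sigma_1\|_{\rm op}} .$$

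Thus $\Psi$ is the source's whitening map. The hypotheses are those of Proposition S3, except that the $\lambda_i$ need not be distinct.

**(H1)** $\Sigma_1\succ0$, $\lambda_m>0$, and (1) has a solution. In particular, $\mathcal S_K$ is the solution set of (1).

**(H2)** Every $D_k$ is diagonal, and the profiles $d_i=((D_k)_{ii})_k\in\mathbb R^K$, $i\le m$, are distinct.

**(H3)** If $P<C$, there are $\Omega\in O(C)$ and $\gamma_1,\dots,\gamma_C\in\mathbb R^K$ such that

$$\Sigma_1^{-1/2}\Sigma_k\Sigma_1^{-1/2}=\Omega\operatorname{diag}(\gamma_{1k},\dots,\gamma_{Ck})\,\Omega^T\quad\text{for all }k.$$

Moreover, each $d_i$ is a vertex of $\operatorname{conv}\{\gamma_1,\dots,\gamma_C\}$ and occurs exactly once among the $\gamma_j$. These are conditions (S6) and (S7).

## 4 Analysis

### 4.1 The matching set

**Lemma 1.** *Let $\gamma_1,\dots,\gamma_C\in\mathbb R^K$ and $T=\operatorname{conv}\{\gamma_j:j>m\}$, with $T=\emptyset$ if $m=C$. Suppose $\gamma_1,\dots,\gamma_m$ are distinct and lie outside $T$. If $x_1,\dots,x_m\in\mathbb R^C$ are orthonormal and*

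$$\sum_{j=1}^Cx_{ij}^2\,\gamma_j=\gamma_i\qquad(i\le m), \tag{2}$$

*then $x_i=\pm e_i$ for every $i$.*

*Proof.* Let $I$ be $\{1,\dots,C\}$ with all indices $j\le m$ satisfying $x_j=\pm e_j$ removed. Suppose some index $\le m$ remains. Then the polytope $\operatorname{conv}\{\gamma_j:j\in I\}$ is not contained in the convex set $T$, so it has a vertex outside $T$. This vertex is $\gamma_i$ for some $i\in I$ with $i\le m$, and no other $\gamma_j$ equals it.

For $j\notin I$, orthogonality to $x_j=\pm e_j$ gives $x_{ij}=0$. So (2) writes the vertex $\gamma_i$ as a convex combination of the points $\gamma_j$, $j\in I$. All the weight must lie on $j=i$. Hence $x_i=\pm e_i$, contradicting $i\in I$. □

**Proposition 2.** *Under (H1)–(H3), there are $\omega_1,\dots,\omega_m\in\mathbb R^C$ such that*

$$\mathcal S_K=\Big\{B_s:=\sum_{i=1}^ms_i\sqrt{\lambda_i}\,q_i\omega_i^T\ :\ s\in\{\pm1\}^m\Big\}. \tag{3}$$

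*Whenever $s_i\ne s_i'$,*

$$\|B_s-B_{s'}\|_F\ \ge\ \|B_s-B_{s'}\|_{\rm op}\ \ge\ 2\sqrt{\lambda_i/\|\Sigma_1\|_{\rm op}}\ \ge\ \delta_B. \tag{4}$$

*Proof.* Fix a solution $B_\circ$. The matrix $R_1=B_\circ\Sigma_1B_\circ^T$ has rank at most $m$, so $R_1=FF^T$ and $D_1=I_m$. Since $\Sigma_1\succ0$, every solution $B$ has the same column space as $R_1$, and therefore $B=F\Psi B$. Applying this to $B_\circ$ gives $R_k=FD_kF^T$.

There is a matrix $W\in\mathbb R^{C\times C}$ with

$$W\Sigma_kW^T=\Xi_k:=\operatorname{diag}(\gamma_{1k},\dots,\gamma_{Ck}),\qquad \Xi_1=I_C,\qquad \gamma_i=d_i\quad(i\le m). \tag{5}$$

If $P\ge C$, take $W=\Psi B_\circ$. If $P<C$, take $W=\Omega^T\Sigma_1^{-1/2}$ with its rows reordered. The points $\gamma_j$ satisfy the hypothesis of Lemma 1. Indeed, $T$ is empty in the first case, and in the second a vertex that occurs only once is not a convex combination of the other points.

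Since $W\Sigma_1W^T=I_C$, the matrix $W$ is invertible. So every solution has the form $FXW$ with $X\in\mathbb R^{m\times C}$. As $F$ has independent columns, $FXW$ solves (1) exactly when $X\Xi_kX^T=D_k$ for all $k$.

The equation for $k=1$ says that the rows of $X$ are orthonormal, and the diagonal entries of the $K$ equations are (2). Lemma 1 gives $X=[\operatorname{diag}(s)\ \ 0]$. Conversely, every such $X$ satisfies the equations. This proves (3), with $\omega_i^T$ the $i$-th row of $W$.

Finally, if $s_i\neq s_i'$ then $q_i^T(B_s-B_{s'})=\pm2\sqrt{\lambda_i}\,\omega_i^T$. Together with $1=\omega_i^T\Sigma_1\omega_i\le\|\Sigma_1\|_{\rm op}\|\omega_i\|_2^2$, this gives (4). □

### 4.2 The pseudo-inverse

**Proposition 3.** *If $\|UV^T\|_{\rm op}\le\rho\le\sigma_0/2$, then*

$$\|B(A_0+UV^T)-B(A_0)\|_F\le c_0\rho,\qquad c_0:=3\sqrt r\,\|\Pi\|_{\rm op}/\sigma_0^2 .$$

*Proof.* Put $E=UV^T$ and $A=A_0+E$. Then $\sigma_{\min}(A)\ge\sigma_0-\rho\ge\sigma_0/2$, so $\|A^\dagger\|_{\rm op}\le2/\sigma_0$. The orthogonal projector $Y=I_N-A^\dagger A$ satisfies $YA^T=0$, that is, $-YA_0^T=YE^T$. Hence

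$$(A^\dagger-A_0^\dagger)A_0A_0^T=\big(A^\dagger(A-E)-I_N\big)A_0^T=YE^T-A^\dagger EA_0^T .$$

Multiplying on the right by $(A_0A_0^T)^{-1}$ gives

$$A^\dagger-A_0^\dagger=YE^T(A_0A_0^T)^{-1}-A^\dagger EA_0^\dagger. \tag{6}$$

The two terms have Frobenius norm at most $\|E\|_F/\sigma_0^2$ and $2\|E\|_F/\sigma_0^2$. Now multiply by $\Pi$ and use $\|E\|_F\le\sqrt r\,\rho$, which holds because $\operatorname{rank}E\le r$. □

### 4.3 Gradient flow

Fix $B_\star\in\mathcal S_K$ and define the linear map

$$L\Delta=(\Delta\Sigma_kB_\star^T+B_\star\Sigma_k\Delta^T)_k .$$

Write $\Delta=\Delta_\parallel+\Delta_\perp$ with $\Delta_\parallel\in\ker L$ and $\Delta_\perp\perp\ker L$. Let $h$ be the minimum of $\|L\Delta\|_w^2$ over $\Delta\perp\ker L$ with $\|\Delta\|_F=1$. Under (H1), this is the source's curvature constant. For $D\ge0$, the source's threshold (S18) is

$$\alpha^\star=\frac{h\delta_B^2}{8}-\frac{2hD^2}{3}. \tag{7}$$

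**Lemma 4.** *Assume (H1) and $h\ge3S\delta_B^2$. If $\|\Delta\|_F=\delta_B/2$ and $\|\Delta_\parallel\|_F\le D$, then $\mathcal L_K(B_\star+\Delta)\ge\alpha^\star$.*

*Proof.* The residual at $B_\star+\Delta$ is exactly $a+b$, where $a=L\Delta=L\Delta_\perp$ and $b=(\Delta\Sigma_k\Delta^T)_k$. Completing the square,

$$\|a+b\|_w^2=\tfrac23\|a\|_w^2-2\|b\|_w^2+\tfrac13\|a+3b\|_w^2\ \ge\ \tfrac23\|a\|_w^2-2\|b\|_w^2. \tag{8}$$

We have $\|a\|_w^2\ge h(\delta_B^2/4-D^2)$ and $\|b\|_w^2\le S\delta_B^4/16\le h\delta_B^2/48$. The loss is therefore at least

$$\frac{h\delta_B^2}{6}-\frac{2hD^2}{3}-\frac{h\delta_B^2}{24}=\alpha^\star .\qquad\square$$

**Corollary 5.** *Assume (H1) and $h\ge3S\delta_B^2$. Let $(B_t)_{t\ge t_0}$ be a continuous path along which $\mathcal L_K$ does not increase. Suppose*

$$\|B_{t_0}-B_\star\|_F<\delta_B/2,\qquad \mathcal L_K(B_{t_0})<\alpha^\star,\qquad \|(B_t-B_\star)_\parallel\|_F\le D\quad(t\ge t_0). \tag{9}$$

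*Then $\|B_t-B_\star\|_F<\delta_B/2$ for all $t\ge t_0$.*

*Proof.* Otherwise the distance equals $\delta_B/2$ at some time $t>t_0$. Lemma 4 then gives $\mathcal L_K(B_t)\ge\alpha^\star>\mathcal L_K(B_{t_0})$, a contradiction. □

**Main result.** We now collect the three steps.

**Theorem 6.** *Assume (H1)–(H3) and let $B_\star\in\mathcal S_K$.*

**(I)** *The set $\mathcal S_K$ consists of the $2^{\min(P,C)}$ matrices $F\operatorname{diag}(s)\Psi B_\star$, $s\in\{\pm1\}^m$. Any two are at Frobenius distance at least $\delta_B$.*

**(II)** *Let $\rho\le\sigma_0/2$, and suppose $D_\rho:=c_0\rho+\|B(A_0)-B_\star\|_F<\delta_B/2$. Whenever $\|UV^T\|_{\rm op}\le\rho$, the matrix $B=B(A_0+UV^T)$ satisfies*

$$\|(B-B_\star)_\parallel\|_F\le\|B-B_\star\|_F\le D_\rho<\delta_B/2,$$

*and $B_\star$ is its unique nearest point in $\mathcal S_K$.*

**(III)** *Suppose $h\ge3S\delta_B^2$. Let $A_t$ be a gradient-flow trajectory of $\mathcal L_K(B(A))$ through matrices of full row rank, and suppose $B_t=B(A_t)$ satisfies (9). Then $\|B_t-B_\star\|_F<\delta_B/2$ for all $t\ge t_0$, and $B_\star$ remains the unique nearest point in $\mathcal S_K$.*

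*Proof.* Part (I) is Proposition 2, since row $i$ of $\Psi B_s$ is $s_i\omega_i^T$. It implies that a point at distance less than $\delta_B/2$ from $B_\star$ is at distance more than $\delta_B/2$ from every other solution. Part (II) now follows from Proposition 3 and the triangle inequality. For (III), the path $B_t=\Pi A_t^T(A_tA_t^T)^{-1}$ is continuous and gradient flow does not increase the loss, so Corollary 5 applies. □

Theorem 6 contains the source's main result, because each hypothesis above follows from its counterpart there.

- The warm-start condition (S15) is the condition in (II) with the larger constant $8\sqrt r\,\|\Pi\|_{\rm op}/\sigma_0^2$ in place of $c_0$.
- The curvature condition (S28) is $h\ge12\|B_\star\|_{\rm op}S\delta_B+\frac32S\delta_B^2$. Applying (4) to the solutions $\pm B_\star$ gives $\|B_\star\|_{\rm op}\ge\delta_B/2$. So (S28) implies $h\ge\frac{15}2S\delta_B^2$, which is more than (III) requires.
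- Full row rank and the first two inequalities in (9) are contained in the source's condition (c). The third is the bound $D_\parallel$ assumed in Lemma S9 and used by Corollary S10.

## 5 Discussion

**What the proof avoids.** Identifiability needs no direct-sum argument for joint eigenspaces and no separate uniqueness proof for each shape of $B$. The shape enters only in setting up (5). The warm-start bound needs no formula for $dA^\dagger$. Confinement needs no Hessian theorem, cubic remainder estimate or equation for a trust-region radius.

**Scope.** Corollary 5 also covers gradient flow in $(U,V)$, and any other continuous descent path. Appendix A shows that the hypothesis of Lemma 1 cannot be weakened, and that $D=0$ is always allowed when $P\ge C$. The source's main result concerns attainable references. Its Hessian formula and its remarks on unattainable references are treated in Appendix B.

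**Limitations.** As in the source, the flow result gives confinement and says nothing about convergence or discrete steps. We do not revisit the source's auxiliary results on the single-reference manifold, the rank condition and the rank ceiling, which the main result does not need.

## AI use statement

This note was written by an AI model. The proofs have not been machine-checked, and no claim relies on numerical evidence.

## A Complements to §4.1: the matching set

### A.1 The exact criterion

**Proposition 7.** *Assume (H1), that every $D_k$ is diagonal, and that some $W$ satisfies (5). If $\gamma_1,\dots,\gamma_m$ are distinct and lie outside $T=\operatorname{conv}\{\gamma_j:j>m\}$, then parts (I)–(III) of Theorem 6 hold. Otherwise $\mathcal S_K$ is infinite.*

*Proof.* Section 4 uses (H3) only to obtain (5) and the hypothesis of Lemma 1, which proves the first claim. For the second, start from the solution $X=[I_m\ \ 0]$ of $X\Xi_kX^T=D_k$.

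If $\gamma_i=\gamma_j$ with $i<j\le m$, every rotation of rows $i$ and $j$ gives another solution.

If $\gamma_i=\sum_{j>m}p_j\gamma_j$ for some $i\le m$ and some probability vector $p$, replace row $i$ by

$$\cos\theta\;e_i+\sin\theta\sum_{j>m}\sqrt{p_j}\,e_j .$$

The rows still have disjoint supports, so $X\Xi_kX^T$ is diagonal. Its diagonal is unchanged for every $\theta$.

Since $X\mapsto FXW$ is injective, both cases give infinitely many elements of $\mathcal S_K$. □

The criterion is strictly weaker than (H3). Take $\Sigma_1=I_3$, $\Sigma_2=\operatorname{diag}(1,2,3)$, $R_1=\operatorname{diag}(4,1)$ and $R_2=\operatorname{diag}(4,2)$. Then $\gamma_j=(1,j)$, so $d_2=\gamma_2$ is not a vertex. However, $T=\{(1,3)\}$ contains neither profile, and there are exactly four solutions.

### A.2 The kernel when $P\ge C$

Assume (H1), (H2) and $P\ge C$. We show that $\ker L=0$, as asserted in Lemma S9.

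Take $W=\Psi B_\star$, so that $B_\star=FW$, and suppose $L\Delta=0$. Multiplying the component $k=1$ on the left by $I_P-F\Psi$ gives $(I_P-F\Psi)\Delta\Sigma_1B_\star^T=0$. Since $\Sigma_1B_\star^T$ has full row rank, $\Delta=F\Psi\Delta=FZW$ for some square matrix $Z$.

The equation $L\Delta=0$ now reads $ZD_k+D_kZ^T=0$ for all $k$. The case $k=1$ makes $Z$ skew-symmetric, so $Z$ commutes with every $D_k$. Distinct profiles force $Z$ to be diagonal, hence zero. One may therefore take $D=0$ and $\alpha^\star=h\delta_B^2/8$.

## B Complements to §4.3: unattainable references

Drop (H1)–(H3). Let $B_\star$ be any minimiser of $\mathcal L_K$, with residual $\Gamma=(B_\star\Sigma_kB_\star^T-R_k)_k$, and define $a,b$ as in Lemma 4. Stationarity gives $\langle\Gamma,a\rangle_w=0$. Expanding $\|\Gamma+a+b\|_w^2$ then yields

$$\mathcal L_K(B_\star+\Delta)-\mathcal L_K(B_\star)=H[\Delta]+2\langle a,b\rangle_w+\|b\|_w^2,\qquad H[\Delta]:=\|a\|_w^2+2\langle\Gamma,b\rangle_w .$$

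The quadratic term $H$ is the formula of Theorem S8. If $\Gamma=0$, then $H[\Delta]=\|L\Delta\|_w^2$, so $H$ has the same rank as $L$.

Now let $\delta_B>0$ and $h$ be any numbers such that

$$h\ge12\|B_\star\|_{\rm op}S\delta_B,\qquad H[\Delta]\ge h\|\Delta_\perp\|_F^2\quad\text{for all }\Delta. \tag{10}$$

If $\|\Delta\|_F=\delta_B/2$ and $\|\Delta_\parallel\|_F\le D$, then

$$H[\Delta]\ge\tfrac23h\big(\delta_B^2/4-D^2\big),\qquad 2|\langle a,b\rangle_w|\le4\|B_\star\|_{\rm op}S\|\Delta\|_F^3\le h\delta_B^2/24 .$$

So the excess loss is at least $\alpha^\star$, and Corollary 5 holds with the excess loss in place of $\mathcal L_K$.

The second inequality in (10) is the form in which the proof of Lemma S9 uses condition (b). It is equivalent to the same bound on $(\ker L)^\perp$ alone when $\Gamma=0$ or $\ker L=0$. When both are non-zero, we claim this extension only under (10). Theorem 6 is unaffected, since there $\Gamma=0$.

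## C Hypothesis ledger

| Hypothesis | Used in | Relation to the source |
|---|---|---|
| (H1) | Proposition 2, Lemma 4 | same, without distinct $\lambda_i$ |
| (H2) | Proposition 2, §A.2 | same |
| (H3) | Proposition 2, for $P<C$ | same; relaxed in Proposition 7 |
| $\Vert UV^T\Vert_{\rm op}\le\rho\le\sigma_0/2$ | Proposition 3 | same |
| $D_\rho<\delta_B/2$ | Theorem 6 (II) | implied by (S15) |
| $h\ge3S\delta_B^2$ | Lemma 4 | implied by (S28) |
| full row rank of $A_t$, and (9) | Theorem 6 (III) | implied by condition (c) and the bound $D_\parallel$ |
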